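# Smoothing of Historical Value-at-Risk: Worst-Case Curvature Bounds and Polynomial-Time Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The historical Value-at-Risk (V@R) of a portfolio is an order statistic of $N$ affine functions of $n$ positions. It is neither convex nor differentiable, and Gaivoronski and Pflug proposed to optimize a smooth approximation in its place. Let $\epsilon$ be the uniform error of an approximation and $G$ a bound on the slopes of the affine functions. Any fixed smooth formula in the scenario values, including theirs, has worst-case curvature at least of order $G^2\ln N/\epsilon$. We construct a real-analytic approximation whose Euclidean curvature is bounded by any prescribed number above $G^2/(2\epsilon)$, for all $N$, $n$ and confidence levels. The constant $1/2$ is asymptotically best possible as the numbers of scenarios on both sides of the quantile grow.

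The construction works in every $\ell_p$ norm, where it attains the smallest possible worst-case curvature up to an absolute factor. The approximation is the value of a concave-convex game. For rational data, its value and gradient can be computed to any prescribed number of digits in deterministic polynomial time, although the degree of the polynomial is high.

## 1 Introduction

Value-at-Risk (V@R) is a standard way to express limits on portfolio risk. When estimated from a sample, it is a piecewise linear and nonconvex function of the portfolio. Gaivoronski & Pflug (2005) made it accessible to nonlinear programming by smoothing. Their Theorem 2 gives twice continuously differentiable functions which converge pointwise to an order statistic of $N$ smooth functions. Their Theorem 5 bounds the cost of one evaluation by $O(N^3)$ additional operations.

These results do not say how smooth the approximation is. The question matters because the admissible step of a gradient method is inversely proportional to the curvature of the objective. Our aim is to find the smallest worst-case curvature compatible with a given error, and to attain it with a function which can be evaluated in polynomial time.

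Several other smoothings of sample quantiles are now available, see Cuturi, Teboul & Vert (2019) and Peña-Ordieres, Luedtke & Wächter (2020). The strongest guarantee we know for a general rank is due to Bao, Bucht & Schnelli (2026). They invert a sigmoid-smoothed distribution function, which gives a product of error and curvature of order $\ln N$. For the maximum, Samakhoana & Grimmer (2025) give nearly sharp logarithmic lower bounds for convex smoothings in the $\ell_\infty$ norm.

In the convex case the logarithm can be avoided in other norms by adapting the smoothing to the geometry of the problem (Nesterov 2005). In the nonconvex case there are existence results: the regularization of Lasry & Lions (1986) in Hilbert space, and the insertion theorem of Kryštof (2018) in normed spaces. They supply no efficient algorithm. Kornowski & Shamir (2022) show, under mild conditions, that efficient black-box smoothing must lose a factor close to $\sqrt n$.

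We show that Nesterov's technique extends from the maximum to every order statistic, for a class of prox-functions rich enough to treat all $\ell_p$ norms. For affine scenarios this gives the optimal order of worst-case curvature in each of these norms, together with polynomial-time evaluation. In the Euclidean norm the dependence on $N$ and $n$ disappears. Our evaluation is much more expensive than that of the formulas cited above, and we report no numerical experiments.

Section 2 formulates the problem and the results. Section 3 describes the construction, and section 4 compares it with earlier techniques. Section 5 summarizes. The formal statements and all proofs are collected in the Appendix.

## 2 Accuracy and curvature of smoothed V@R

Let $\xi^1,\dots,\xi^N\in\mathbb R^n$ be observed returns with average $\bar\xi$, where $N\ge2$. Fix $0\le k\le N-1$ and denote by $Q(y)$ the $(k+1)$-th largest coordinate of $y\in\mathbb R^N$. We study

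$$F(k,x)=Q(f(x)),\qquad f=(f_1,\dots,f_N),\qquad f_i(x)=a_i^Tx+b_i. \tag{1}$$

The historical V@R of portfolio $x$ at confidence level $1-\alpha$ is the case $a_i=\bar\xi-\xi^i$, $b_i=0$, $k=\lfloor\alpha N\rfloor$. Constant terms appear when the budget constraint is eliminated or some positions are fixed.

A twice continuously differentiable function $g$ is an *$(\epsilon,L)$-smoothing* of $F(k,\cdot)$ in a norm $\|\cdot\|$ if

$$|g(x)-F(k,x)|\le\epsilon,\qquad |u^T\nabla^2g(x)u|\le L\|u\|^2\qquad\text{for all }x,u\in\mathbb R^n. \tag{2}$$

In the Euclidean norm the second condition says that $\nabla g$ is $L$-Lipschitz.

Let $1\le p\le\infty$ and $1/p+1/q=1$. Assume that $\|a_i\|_q\le G$ for all $i$, where $G>0$, and put

$$\gamma_p=\begin{cases}\min\{n,\ \ln(eN)\}^{2/p-1}&\text{if }1\le p\le2,\\[2pt] \min\{p-1,\ \ln(en),\ \ln(eN)\}&\text{if }2\le p\le\infty.\end{cases} \tag{3}$$

Under these assumptions we prove the following for every $\epsilon>0$.

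1. *Approximation* (Theorems 4 and 6). There is a real-analytic $(\epsilon,L)$-smoothing $F_\epsilon(k,x)$ in the $\ell_p$ norm whenever
$$L>\frac{G^2}{2\epsilon}\quad(p=2),\qquad\qquad L\ge\frac{6\gamma_pG^2}{\epsilon}\quad(p\ne2). \tag{4}$$

2. *Computation* (Theorem 6). For rational data, the value and gradient of $F_\epsilon(k,x)$ can be computed within $\eta$ in time polynomial in the input length and $\ln(1/\eta)$.

3. *Optimality* (Theorem 8). For all $n,N,k,p$ there are data for which every $(\epsilon,L)$-smoothing has $L\ge c_0\gamma_pG^2/\epsilon$, where $c_0>0$ is an absolute constant. There are also data which force
$$L\ge\frac{\kappa}{\kappa+1}\,\frac{G^2}{2\epsilon},\qquad \kappa=\min\{2k+1,\ 2(N-k)-1,\ N-1\}. \tag{5}$$

For example, 500 observations and confidence level 0.95 give $\kappa=51$. The best worst-case Euclidean value of $\epsilon L/G^2$ then lies between $0.49$ and $0.5$.

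## 3 Computation of smoothed V@R using a game

The construction has three steps.

1. *Writing the quantile as a game.* The function $Q$ can be expressed by a tree of pairwise maxima and minima of polynomial size (Ajtai, Komlós & Szemerédi 1983, Valiant 1984). One player moves at the maxima and the other at the minima. We describe their randomized strategies in the sequence form (von Stengel 1996), in which the expected payoff is bilinear. The idea of turning short monotone formulas into small convex programs comes from Hrubeš (2012) and Fiorini, Huynh & Weltge (2021).

2. *Rewarding randomization.* Each node determines a conditional distribution of the scenario at which play will end. A random move splits this distribution in two. We pay the moving player the resulting Jensen gap of a convex prox-function $R$, which is chosen according to the slopes $a_i$.

   This is the new ingredient. The gaps telescope, so their total is bounded by the range of $R$, however deep the tree is. If the Jensen gap of $R$ is jointly convex, the same telescoping makes the game concave-convex and controls its curvature.

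   A small entropy reward is added to obtain analyticity. Entropy terms on game trees are familiar from McKelvey & Palfrey (1998) and Hoda, Gilpin, Peña & Sandholm (2010).

3. *Solving the game.* Its value $\Phi(y)$ is found by convex programming, and we set $F_\epsilon(k,x)=\Phi(f(x))$.

The gradient of $\Phi$ is a probability vector. Hence $\Phi$, like V@R, is monotone in the scenario losses and commutes with adding a constant to all of them.

For arbitrary twice continuously differentiable $f_i$, the function $\Phi(f(x))$ is twice continuously differentiable and uniformly within $\epsilon$ of the order statistic. Thus the conclusion of Theorem 2 of Gaivoronski & Pflug (2005) is retained in full generality. The curvature bounds (4) are proved for affine $f_i$.

## 4 Comparison of smoothing techniques

Table 1 compares the available methods in the Euclidean norm.

| Technique | Worst-case $\epsilon L/G^2$ | Evaluation |
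|---|---|---|
| Gaivoronski & Pflug (2005) | at least of order $\ln N$ | $O(N^3)$ overhead |
| Bao, Bucht & Schnelli (2026) | of order $\ln N$ | one scalar equation |
| Randomized smoothing (Duchi, Bartlett & Wainwright 2012) | $O(\sqrt n)$ | Monte Carlo |
| Lasry & Lions (1986) | $O(1)$ | NP-hard |
| This paper | at most any prescribed number above $1/2$ | polynomial time |

Table 1. Smoothings of historical V@R, with $L$ the Lipschitz constant of the gradient

We draw three conclusions.

1. The first two methods apply to the vector $f(x)$ a formula which does not depend on the slopes. Theorem 9 shows that every such smooth formula loses a factor $\ln N$, even with one free position. It covers the spline construction of Gaivoronski & Pflug (2005), whose error is at most $\epsilon$ by their Lemma 3. A better choice of kernel therefore cannot give the Euclidean bound in (4).

2. The Lasry–Lions regularization has the right order of curvature, but Theorem 9 shows that evaluating it for functions (1) is NP-hard.

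3. The gain depends on the norm. For fixed $2\le p<\infty$ the logarithm disappears. For $1<p<2$ it is reduced to at most $(\ln N)^{2/p-1}$ in order. For $p=\infty$ it becomes $\ln(e\min\{n,N\})$. For $p=1$ and $n\ge\ln N$ it cannot be avoided.

## 5 Summary

We determined, up to an absolute factor in every $\ell_p$ norm, the worst-case trade-off between error and curvature for an order statistic of affine functions. In the Euclidean norm the constant is determined up to the factor $\kappa/(\kappa+1)$ in (5). The upper bounds are attained by real-analytic functions which can be evaluated in polynomial time.

A global minimizer of the smoothed function over any feasible set has V@R within $2\epsilon$ of the optimum. The smoothed problem is still nonconvex in general, and we make no claim about finding such a minimizer. Whether the same curvature can be obtained at a cost nearly linear in $N$ remains open.

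## 6 Appendix: construction and analysis of the smoothing

Let $\Delta$ be the probability simplex in $\mathbb R^N$, with vertices $e_1,\dots,e_N$, and let $A$ be the matrix with rows $a_i^T$. We take $0\ln0=0$.

A *tree for $Q$* is a finite rooted tree of the following kind. Each inner node $v$ has two children $v',v''$ and is either a max node or a min node. Each leaf $\ell$ has a label $i(\ell)\in\{1,\dots,N\}$. For every $y$, placing $y_{i(\ell)}$ at the leaves and evaluating the nodes gives $Q(y)$ at the root. Every label occurs, because $Q$ depends on every coordinate.

We use the theorem of Ajtai, Komlós & Szemerédi (1983): a sorting network for $N$ inputs of depth $O(\ln N)$ can be constructed in time polynomial in $N$. Unfolding one of its outputs gives a tree for $Q$ of depth $O(\ln N)$, and hence of polynomial size.

Fix a tree for $Q$ and let $d\ge1$ be its depth. We need the following objects.

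- $U$ is the polytope of nonnegative vectors $\mu=(\mu_v)$ with $\mu_{\rm root}=1$, $\mu_{v'}+\mu_{v''}=\mu_v$ at max nodes, and $\mu_{v'}=\mu_{v''}=\mu_v$ at min nodes.
- $W$ is the polytope of vectors $\nu$ defined in the same way with max and min interchanged.
- $\theta_v=\mu_v\nu_v$. Then $\theta_{v'}+\theta_{v''}=\theta_v$ at every inner node.
- $m_v=\sum\theta_\ell e_{i(\ell)}$, summed over the leaves of the subtree rooted at $v$. Its coordinates add up to $\theta_v$.
- $c(\mu,\nu)=m_{\rm root}\in\Delta$.

All of $\theta_v$, $m_v$ and $c$ are bilinear in $(\mu,\nu)$. Splitting equally at every max node gives a point $\mu^\circ\in U$ with all coordinates at least $2^{-d}$, and $W$ has a similar point. The relative interiors of $U$ and $W$ therefore consist of their strictly positive points.

**Lemma 1** *For every $y\in\mathbb R^N$,*
$$Q(y)=\max_{\mu\in U}\min_{\nu\in W}c(\mu,\nu)^Ty=\min_{\nu\in W}\max_{\mu\in U}c(\mu,\nu)^Ty.$$

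**Proof.** Evaluate the tree at $y$. Let $\mu$ pass the whole weight of each max node to a child of largest value. Node values do not decrease along any path from the root on which $\mu$ is positive. Hence $y_{i(\ell)}\ge Q(y)$ whenever $\mu_\ell>0$, and $c(\mu,\nu)^Ty\ge Q(y)$ for all $\nu$. Symmetrically, some $\nu$ gives $c(\mu,\nu)^Ty\le Q(y)$ for all $\mu$. Since $\max\min\le\min\max$, both equalities follow. □

Call $R:\Delta\to\mathbb R$ *admissible* if it is a finite nonnegative combination of functions of three types:

- positive semidefinite quadratic forms;
- powers $(z^Tc)^r$ with $z\in\mathbb R^N_+$ and $1<r\le2$;
- the function $\sum_ic_i\ln c_i$.

Such an $R$ is continuous and convex. It is real-analytic on the relative interior of every face of $\Delta$, since there each $z^Tc$ is either positive or identically zero. Its *range* is $\max R-\min R$. The next property is classical (Burbea & Rao 1982).

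**Lemma 2** *If $R$ is admissible and $0\le s\le1$, then*
$$J^s(c',c'')=sR(c')+(1-s)R(c'')-R(sc'+(1-s)c'')$$
*is nonnegative and jointly convex on $\Delta\times\Delta$.*

**Proof.** Nonnegativity is convexity of $R$. For a quadratic form, $J^s=s(1-s)R(c'-c'')$, which is convex.

It remains to treat the scalar functions $\varphi(t)=t^r$ and $\varphi(t)=t\ln t$. We assign $r=1$ to the latter. For $t>0$, the function $\psi(t,w)=\varphi''(t)w^2$ is a positive multiple of $w^2/t^{2-r}$. It is jointly convex, because $w^2/\rho$ is convex and nonincreasing in $\rho>0$, while $t^{2-r}$ is concave. The second derivative of the scalar gap at $(t',t'')$ in direction $(w',w'')$ equals
$$s\psi(t',w')+(1-s)\psi(t'',w'')-\psi\big(st'+(1-s)t'',\,sw'+(1-s)w''\big)\ge0 .$$
Convexity extends to the boundary by continuity. □

We now define the game. Extend an admissible $R$ to $\mathbb R_+^N$ by $\tilde R(tc)=tR(c)$ for $t\ge0$ and $c\in\Delta$. Fix $L,\tau>0$. For each inner node put
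$$J_v=\tilde R(m_{v'})+\tilde R(m_{v''})-\tilde R(m_v),$$
$$E_v=\theta_v\ln\theta_v-\theta_{v'}\ln\theta_{v'}-\theta_{v''}\ln\theta_{v''},\qquad K_v=\frac{J_v}{L}+\tau E_v .$$
Writing $c=c(\mu,\nu)$, define the payoff and an auxiliary function by
$$\Pi(y,\mu,\nu)=c^Ty+\sum_{v\text{ max}}K_v-\sum_{v\text{ min}}K_v, \tag{6}$$
$$H(\mu,\nu)=\frac{R(c)}L+\tau\sum_\ell\theta_\ell\ln\theta_\ell .$$
Both are continuous, and $H$ is convex in each of $\mu,\nu$ separately.

**Lemma 3** *Suppose that $R$ is admissible with range at most $D$. Then*
$$|\Pi(y,\mu,\nu)-c(\mu,\nu)^Ty|\le D/L+\tau d. \tag{7}$$
*Moreover, $\Pi+H$ is concave in $\mu$ and $\Pi-H$ is convex in $\nu$. In particular, $\Pi$ is concave in $\mu$ and convex in $\nu$.*

**Proof.** If $\theta_{v'}\theta_{v''}=0$, then $J_v=E_v=0$. Otherwise, with $s=\theta_{v'}/\theta_v$,
$$J_v=\theta_vJ^s\Big(\frac{m_{v'}}{s\theta_v},\frac{m_{v''}}{(1-s)\theta_v}\Big),\qquad E_v=-\theta_v\big(s\ln s+(1-s)\ln(1-s)\big). \tag{8}$$
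Thus $J_v,E_v\ge0$. Summation over the inner nodes telescopes:
$$\sum_vJ_v=\sum_ic_iR(e_i)-R(c)\le D,\qquad \sum_vE_v=-\sum_\ell\theta_\ell\ln\theta_\ell\le d. \tag{9}$$
The last inequality holds because there are at most $2^d$ leaves. This proves (7).

From (6) and (9),
$$\Pi+H=c^Ty+\frac1L\sum_ic_iR(e_i)-2\sum_{v\text{ min}}K_v. \tag{10}$$
Fix $\nu$. The first two terms on the right are linear in $\mu$.

Consider a min node $v$. If $\nu_{v'}\nu_{v''}=0$, then $K_v$ vanishes for all $\mu$. Otherwise $\theta_{v'}=s\theta_v$ with $s=\nu_{v'}/\nu_v$, and this number does not depend on $\mu$. By (8), $E_v$ is linear in $\mu$. Also by (8), $J_v$ is the perspective of $J^s$ evaluated at
$$\big(\theta_v,\ m_{v'}/s,\ m_{v''}/(1-s)\big),$$
with value zero when $\theta_v=0$. This argument is linear in $\mu$, so Lemma 2 shows that $J_v$ is convex in $\mu$. Hence (10) is concave in $\mu$.

The assertion about $\nu$ follows in the same way from
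$$\Pi-H=c^Ty-\frac1L\sum_ic_iR(e_i)+2\sum_{v\text{ max}}K_v.\qquad\square$$

By the minimax theorem, $\Pi(y,\cdot,\cdot)$ has a saddle point. Denote its value by
$$\Phi(y)=\max_{\mu\in U}\min_{\nu\in W}\Pi(y,\mu,\nu)=\min_{\nu\in W}\max_{\mu\in U}\Pi(y,\mu,\nu). \tag{11}$$
The following theorem is our main approximation result.

**Theorem 4** *Suppose that $R$ is admissible with range at most $D$, and $L,\tau>0$. Then:*

1. *$|\Phi(y)-Q(y)|\le D/L+\tau d$ for all $y$.*
2. *$\Phi$ is real-analytic on $\mathbb R^N$ and $\nabla\Phi(y)\in\Delta$.*
3. *Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. Suppose that*
$$h^T\nabla^2R(c)h\ge\|A^Th\|_*^2 \tag{12}$$
*for all strictly positive $c\in\Delta$ and all $h$ with $\sum_ih_i=0$. Then $g(x)=\Phi(Ax+b)$ satisfies $|u^T\nabla^2g(x)u|\le L\|u\|^2$ for all $x,u$.*

**Proof.** Assertion 1 follows from Lemma 1 and (7).

For assertion 2 we first show that every saddle point $(\mu,\nu)$ is strictly positive. If it is not, some node $v$ with $\theta_v>0$ has a child, say $v'$, with $\theta_{v'}=0$. Suppose that $v$ is a max node; the other case is symmetric. Then $\mu_{v'}=0$ and $\nu_{v'}>0$. Descending from $v'$ along positive values of $\nu$, we reach a leaf $\ell_0$ with $\mu_{\ell_0}=0<\nu_{\ell_0}$.

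Replace $\mu$ by $(1-t)\mu+t\mu^\circ$ in the identity
$$\Pi=\Big(\Pi+H-\frac{R(c)}L\Big)-\tau\sum_\ell\theta_\ell\ln\theta_\ell. \tag{13}$$
The bracket and each term $-\theta_\ell\ln\theta_\ell$ are finite concave functions of $t\in[0,1]$. Each therefore decreases by at most a constant times $t$. The term for $\ell_0$ increases by an amount of order $t\ln(1/t)$. So $\Pi$ increases for small $t>0$, which contradicts the optimality of $\mu$.

On the relative interior of $U\times W$, each vector $m_v$ has a fixed support. Consequently $\Pi$ is real-analytic there. By (13), its second derivative in a direction $\delta$ tangent to $U$ is at most
$$-\tau\sum_\ell\nu_\ell\delta_\ell^2/\mu_\ell .$$
This is negative for $\delta\ne0$, since a tangent vector is determined by its leaf coordinates. Similarly, the Hessian along $W$ is positive definite.

In affine coordinates, the Hessian in $(\mu,\nu)$ thus has the form
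$$\begin{pmatrix}-X&Y\\Y^T&Z\end{pmatrix},\qquad X,Z\text{ positive definite}.$$
It is nonsingular, because its Schur complement $Z+Y^TX^{-1}Y$ is positive definite. If one player has no nodes, the corresponding blocks are absent.

By the analytic implicit function theorem, a saddle point at $y$ extends to an analytic family of interior stationary points for nearby $y$. These are saddle points because $\Pi$ is concave-convex. Hence $\Phi$ is analytic, and stationarity gives $\nabla\Phi(y)=c(\mu,\nu)$.

For assertion 3, let $(\mu,\nu)$ be a saddle point at $y=Ax+b$ and put $c=c(\mu,\nu)$. This vector is strictly positive, since every label occurs in the tree. Take any $\hat\mu\in U$ and put $\hat c=c(\hat\mu,\nu)$.

By Lemma 3, the function $\Pi(y,\cdot,\nu)+R(c(\cdot,\nu))/L$ is concave. The derivative of $\Pi(y,\cdot,\nu)$ along $U$ vanishes at $\mu$. The tangent inequality at $\mu$, followed by (12), gives
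$$\begin{aligned}\Pi(y,\hat\mu,\nu)&\le\Phi(y)-\frac1L\big[R(\hat c)-R(c)-\nabla R(c)^T(\hat c-c)\big]\\&\le\Phi(y)-\frac1{2L}\|A^T(\hat c-c)\|_*^2 .\end{aligned}$$
With $t=\|A^T(\hat c-c)\|_*$ we obtain
$$\Pi(y+Au,\hat\mu,\nu)\le\Phi(y)+c^TAu+t\|u\|-\frac{t^2}{2L}\le\Phi(y)+c^TAu+\frac L2\|u\|^2 .$$
Maximizing over $\hat\mu$ shows that the right side bounds $\Phi(y+Au)$ from above. Fixing $\mu$ and varying $\nu$ gives the corresponding lower bound, so that
$$|g(x+u)-g(x)-\nabla g(x)^Tu|\le\frac L2\|u\|^2. \tag{14}$$
Replace $u$ by $su$, divide by $s^2$ and let $s\to0$. □

To apply the theorem we need admissible functions which satisfy (12) and have small range. The entropy, quadratic and power functions below are standard in convex optimization (Nemirovski & Yudin 1983, Nesterov 2005). For $1<p<2$ we interpolate between the first two.

**Lemma 5** *Suppose that $\|a_i\|_q\le G$ for all $i$. There is an admissible $R$ which satisfies (12) for the $\ell_p$ norm and has range at most $2e\gamma_pG^2$. For $p=2$ there is one with range at most $G^2/2$.*

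**Proof.** Dividing the $a_i$ by $G$ and multiplying $R$ by $G^2$, we may take $G=1$. We use five choices.

(a) *Any $p$.* Let $R=\sum_ic_i\ln c_i$. Its range is $\ln N$. By the Cauchy–Schwarz inequality,
$$h^T\nabla^2R(c)h=\sum_ih_i^2/c_i\ge\|h\|_1^2\ge\|A^Th\|_q^2 .$$

(b) *$1\le p\le2$.* Let $R=\frac12\|A^Tc\|_2^2$. Since $\|\cdot\|_q\le\|\cdot\|_2\le n^{1/2-1/q}\|\cdot\|_q$, condition (12) holds and the range is at most $\frac12n^{2/p-1}$. This settles the case $p=2$.

(c) *$1<p<2$.* Here $2<q<\infty$. Put $T_j(s)=\sum_{i:\,|a_{ij}|>s}h_ia_{ij}$ and
$$\Psi(h)=\sum_{j=1}^n\int_0^\infty T_j(s)^2(q-2)s^{q-3}\,ds=\sum_{i,l}h_ih_l\sum_{j=1}^na_{ij}a_{lj}\min\{|a_{ij}|,|a_{lj}|\}^{q-2}.$$
This is a positive semidefinite quadratic form with $\Psi(e_i)=\|a_i\|_q^q\le1$. Hence $0\le\Psi\le1$ on $\Delta$.

If $\|h\|_1=1$ and $w=A^Th$, then $|T_j(s)|\ge|w_j|-s$. Therefore
$$\Psi(h)\ge\sum_j\int_0^{|w_j|}(|w_j|-s)^2(q-2)s^{q-3}\,ds=\frac{2\|w\|_q^q}{q(q-1)}\ge2^{-q}\|w\|_q^q .$$
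Write $\beta=2/q$ and $\lambda=\ln N$. Homogeneity and the weighted arithmetic-geometric mean inequality give, for all $h$,
$$\|A^Th\|_q^2\le4\Psi(h)^\beta\|h\|_1^{2(1-\beta)}\le4\beta\lambda^{1-\beta}\Psi(h)+4(1-\beta)\lambda^{-\beta}\|h\|_1^2 .$$
Thus (12) holds for
$$R(c)=2\beta\lambda^{1-\beta}\Psi(c)+4(1-\beta)\lambda^{-\beta}\sum_ic_i\ln c_i .$$
Its range is at most $4\lambda^{1-\beta}=4(\ln N)^{2/p-1}$.

(d) *$2\le p<\infty$.* Let $\hat a_i\in\mathbb R_+^{2n}$ list the positive and negative parts of $a_i$, so that $\|\hat a_i\|_q\le1$. Put $z=\sum_ic_i\hat a_i$ and $w=\sum_ih_i\hat a_i$, ignoring coordinates which vanish for all $i$. Take
$$R(c)=\frac{2^{2/p}}{q(q-1)}\sum_jz_j^q .$$
Since $\|z\|_q\le1$, Hölder's inequality gives
$$\|w\|_q^q\le\Big(\sum_jz_j^{q-2}w_j^2\Big)^{q/2}\Big(\sum_jz_j^q\Big)^{1-q/2}\le\Big(\sum_jz_j^{q-2}w_j^2\Big)^{q/2}.$$
The vector $A^Th$ is the difference of the two halves of $w$, so $\|A^Th\|_q\le2^{1/p}\|w\|_q$. These two estimates prove (12). The range is at most
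$$\frac{2^{2/p}}{q(q-1)}=p\big(2^{1/p}(1-1/p)\big)^2\le p .$$

(e) *$p>r$, where $r=2\ln(en)$.* Let $r'$ be dual to $r$. Then $\|a_i\|_{r'}\le1$ and $\|\cdot\|_q^2\le n^{2/r}\|\cdot\|_{r'}^2\le e\|\cdot\|_{r'}^2$. Take $e$ times the function from (d) for the exponent $r$. It satisfies (12) and has range at most $2e\ln(en)$.

For $p\le2$, the best applicable choice among (a)–(c) has range at most $4\gamma_p$. For $p>2$, choices (a), (d) and (e) give range at most $\min\{\ln N,\,p,\,2e\ln(en)\}\le2e\gamma_p$. □

**Algorithm 1.** The input is $A,b,k,p,G,\epsilon,L$, a point $x$ and an accuracy $\eta\in(0,1)$.

1. *Initialization.* Construct a tree for $Q$ of depth $d=O(\ln N)$ and select $R$ by Lemma 5. Take $\tau=(\epsilon-G^2/(2L))/d$ if $p=2$, and $\tau=\epsilon/(12d)$ otherwise. This step does not depend on $x$ or $\eta$.

2. *Evaluation.* Compute $F_\epsilon(k,x)=\Phi(Ax+b)$ within $\eta$ from (11), by the ellipsoid method.

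**Theorem 6** *Suppose that the $f_i$ are affine with $\|a_i\|_q\le G$, that $\epsilon>0$, and that (4) holds. Then $F_\epsilon(k,\cdot)$ is a real-analytic $(\epsilon,L)$-smoothing of $F(k,\cdot)$ in the $\ell_p$ norm. If the input is rational, with $p=\infty$ allowed, its value and first partial derivatives can be computed within $\eta$ in deterministic time polynomial in the input length and $\ln(1/\eta)$.*

**Proof.** Let $D$ be the range bound from Lemma 5. For $p=2$ we have $D/L+\tau d=\epsilon$. Otherwise $D/L+\tau d\le(2e/6+1/12)\epsilon<\epsilon$. Theorem 4 now gives the first assertion.

For the second we use the following result (Grötschel, Lovász & Schrijver 1988, Section 4.3). Suppose that a convex body is given by a weak membership oracle, an inscribed ball and a circumscribed ball. Then the minimum of a linear function over it can be approximated to any prescribed accuracy in oracle-polynomial time.

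This allows us to minimize a continuous convex function $\varphi$ over an explicitly given rational polytope $P$ with known inscribed and circumscribed balls. We need a bound $|\varphi|\le B$ and approximate values of $\varphi$ at rational points of $P$. Indeed, apply the result to
$$\{(z,t):\ z\in P,\ \varphi(z)\le t\le B+2\}.$$
The required balls are obtained from those of $P$ at height $B+1$. Weak membership with tolerance $\delta$ is decided by checking the linear constraints and comparing $t$ with a $\delta/2$-approximation of $\varphi(z)$.

Use the numbers $\mu_{v'}$, where $v$ runs over the max nodes, as coordinates on $U$. Every $\mu_v$ is an affine function of at most $d$ of them, with coefficients $\pm1$. So $U$ lies in the unit cube and contains the ball of radius $2^{-d}/d$ about $\mu^\circ$. The same holds for $W$. A polytope consisting of one point requires no optimization.

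By (7), $|\Pi|\le\|y\|_\infty+\epsilon$. At rational points, $\Pi$ is a sum of polynomially many explicit terms involving logarithms and powers. It can be evaluated in time polynomial in the length of the arguments and the number of digits required.

It follows that $\max_\mu\Pi(y,\mu,\nu)$ can be evaluated in polynomial time for rational $\nu\in W$. This is a continuous convex function of $\nu$ with the same bound. A second application of the result computes its minimum $\Phi(y)$. There are only two nested levels, so the total time is polynomial.

Finally, take a forward difference in one coordinate with step $t=\eta/L$, using values accurate to $\eta t/4$. By (14), it approximates the partial derivative within $Lt/2+\eta/2=\eta$. □

We turn to lower bounds. The next lemma uses the coin-tossing argument from prediction theory (Cesa-Bianchi & Lugosi 2006). Samakhoana & Grimmer (2025, Proposition 1.2) apply that argument to convex smoothings of the maximum.

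**Lemma 7** *There is an absolute constant $c_1>0$ such that for every integer $M\ge2$ and every $\epsilon>0$, some $T>0$ has the following property. If $g\in C^2(\mathbb R^M)$ satisfies*
$$g(0)\le\epsilon,\qquad g(z)\ge\min\{\max_jz_j,\,T\}-\epsilon\quad\text{for all }z,$$
*then $\sigma^T\nabla^2g(z)\sigma\ge c_1\ln M/\epsilon$ for some $z$ and some $\sigma\in\{-1,1\}^M$.*

**Proof.** Let $\zeta$ be the maximum of $M$ independent standard normal variables and $\omega=\mathbb E\zeta$. It is standard that $\omega^2$ is at least a positive absolute constant times $\ln M$. Put $s=4\epsilon/\omega$ and choose $T$ so that $\mathbb E\min\{s\zeta,T\}\ge3\epsilon$.

Let $\Lambda$ be the supremum of $\sigma^T\nabla^2g(z)\sigma$, which we may assume finite. Put $Z_t=st^{-1/2}(\sigma^1+\dots+\sigma^t)$, where the $\sigma^j$ are independent uniform sign vectors. Taylor's formula at each step gives
$$\mathbb Eg(Z_t)\le\epsilon+\Lambda s^2/2 .$$
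The central limit theorem and boundedness of second moments give $\liminf_t\mathbb Eg(Z_t)\ge2\epsilon$. Hence $\Lambda\ge\omega^2/(8\epsilon)$, and some $z,\sigma$ attain at least half of this value. □

**Theorem 8** *There is an absolute constant $c_0>0$ such that the following holds for all $n\ge1$, $N\ge2$, $0\le k\le N-1$, $1\le p\le\infty$ and $G,\epsilon>0$.*

1. *There are affine $f_i$ with $\|a_i\|_q\le G$ for which every $(\epsilon,L)$-smoothing in the $\ell_p$ norm satisfies (5).*
2. *There are such $f_i$ for which every $(\epsilon,L)$-smoothing in the $\ell_p$ norm satisfies $L\ge c_0\gamma_pG^2/\epsilon$.*

**Proof.** Rescaling $x$, we take $G=1$. Changing the signs of all $f_i$ interchanges $k$ and $N-1-k$, so we may assume $k\le N-1-k$. Then $N-k\ge(N+1)/2$ and $\lfloor\kappa/2\rfloor=k$. Below, $g$ is an $(\epsilon,L)$-smoothing and unused coordinates of $x$ are set to zero.

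For assertion 1 one variable suffices. Put $s=4(\kappa+1)\epsilon/\kappa$ and take the lines
$$l_j(x)=(-1)^j(js-x),\qquad j=0,\dots,\kappa.$$
Let the remaining scenarios equal $-s$.

Suppose that $|x-js|\le s/2$. Then $|l_j(x)|\le s/2$, while $|l_i(x)|\ge s/2$ for $i\ne j$. The positive lines among the latter have odd $i<j$ or even $i>j$, and there are $\lfloor\kappa/2\rfloor=k$ of them. Thus $F(k,x)=l_j(x)$. In particular, $F(k,js)=0$, and $F(k,(j-\frac12)s)=(-1)^js/2$ for $j\ge1$.

The curvature bound gives, for $j=1,\dots,\kappa$,
$$(-1)^j\Big[g\big((j-\tfrac12)s\big)-\tfrac12g\big((j-1)s\big)-\tfrac12g(js)\Big]\le\frac{Ls^2}8 .$$
On summation, the values $g(js)$ with $0<j<\kappa$ cancel. We obtain
$$\kappa s/2-(\kappa+1)\epsilon\le\kappa Ls^2/8,$$
which is (5). In particular, these data force $\epsilon L\ge1/4$.

For assertion 2, suppose first that $p\le2$. Put $M=\min\{n,\lfloor\log_2(N-k)\rfloor\}\ge1$. Take the $2^M$ functions $M^{-1/q}\sigma^Tx$ with $\sigma\in\{-1,1\}^M$, and repeat them as needed to obtain $N-k$ scenarios. Let the other $k$ scenarios equal $4\epsilon$.

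With $s=4\epsilon M^{-1/p}$ we have $F(k,0)=0$ and $F(k,s\sigma)=4\epsilon$. Averaging over one coordinate at a time gives
$$3\epsilon\le2^{-M}\sum_\sigma g(s\sigma)\le g(0)+MLs^2/2\le\epsilon+8L\epsilon^2M^{1-2/p}.$$
Hence $\epsilon L\ge M^{2/p-1}/4$. Since $\ln(eN)\le4\lfloor\log_2(N-k)\rfloor$, this is at least $\gamma_p/16$.

Suppose now that $p>2$. Put $M=\min\{n,N-k,\lfloor e^p\rfloor\}$, omitting the last entry for $p=\infty$. Then $1+\ln M\ge\gamma_p/2$. If $M=1$, the bound $\epsilon L\ge1/4$ suffices.

Otherwise take the functions $x_1,\dots,x_M$, repeated to obtain $N-k$ scenarios, together with $k$ constants equal to $T$ from Lemma 7. Then $F(k,0)=0$ and $F(k,x)\ge\min\{\max_{j\le M}x_j,T\}$. Sign vectors in $\mathbb R^M$ satisfy $\|\sigma\|_p^2=M^{2/p}\le e^2$. Lemma 7 therefore gives $\epsilon L\ge c_1e^{-2}\ln M$, which is at least an absolute constant times $\gamma_p$. □

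The last theorem justifies the comparisons made in section 4.

**Theorem 9**

1. *Suppose that $\Phi_0\in C^2(\mathbb R^N)$ and $|\Phi_0-Q|\le\epsilon$. For every $G>0$ there are affine functions $f_i$ of one variable, with slopes in $\{0,\pm G\}$, such that $|(\Phi_0\circ f)''(0)|\ge c_1G^2\ln N/(2\epsilon)$.*

2. *Given rational data (1) and rational $s>t>0$, it is NP-hard to compute within $1/20$ the value at the origin of the Lasry–Lions regularization,*
$$\Lambda_{s,t}=\sup_w\inf_z\Big[F(k,z)+\frac{\|z-w\|_2^2}{2s}-\frac{\|w\|_2^2}{2t}\Big].$$

**Proof.** For assertion 1, replacing $\Phi_0(y)$ by $-\Phi_0(-y)$ if necessary, assume $k\le N-1-k$. Put $M=N-k\ge\sqrt N$. Apply Lemma 7 to $g(z)=\Phi_0(z,T,\dots,T)$ to obtain $z$ and $\sigma$. Take $f_j(x)=z_j+G\sigma_jx$ for $j\le M$, and $f_j=T$ otherwise.

For assertion 2 we reduce from vertex cover. Consider a graph with $n>k$ vertices and at least one edge. Take the scenario $z_j$ for each vertex $j$, and $k+1$ copies of $1-z_i-z_j$ for each edge $ij$. Put $t=3n$ and $s=6n$.

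If a cover of size at most $k$ exists, its indicator vector $z$ has $F(k,z)\le0$. Fixing this $z$ and maximizing over $w$ gives
$$\Lambda_{s,t}\le\frac{\|z\|_2^2}{2(s-t)}\le\frac16 .$$

Conversely, suppose that $F(k,z)<1/3$ for some $z$. Then at most $k$ scenarios reach $1/3$, so $z_i+z_j>2/3$ on every edge. The vertices with $z_j\ge1/3$ then form a cover of size at most $k$. In the absence of such a cover we therefore have $F(k,\cdot)\ge1/3$, and the choice $w=0$ gives $\Lambda_{s,t}\ge1/3$. Accuracy $1/20$ distinguishes the two cases. □
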